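\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathcal R}
\newcommand{\M}{\mathcal M}
\newcommand{\Dt}{\widetilde D}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{An elementary proof of the strong converse exponent for discriminating a quantum channel from a replacer channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the problem of testing a finite-dimensional quantum channel, the null hypothesis, against a replacer channel, whose output is a fixed state. Cooney, Mosonyi, and Wilde found the Stein exponent and the strong converse exponent for this problem, and showed that adaptive strategies improve neither. We give a short, self-contained proof of both theorems. The bound for adaptive strategies is a single application of Hadamard's three-lines theorem, in which the two boundary estimates are the optimality conditions for one use of the channel. The matching tests are explicit and are analyzed with the law of large numbers. The proof uses no completely bounded norm, chain rule, data-processing inequality, trace concavity theorem, or minimax theorem, and it does not assume the corresponding results for states. The same method recovers the strong converse bound of Cooney, Mosonyi, and Wilde for quantum-feedback-assisted classical communication.
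\end{abstract}

\section{Introduction}

In binary state discrimination one receives $n$ copies of a state, known to be either $\nu$ (the null hypothesis) or $\tau$ (the alternative), and has to decide between them. Wrongly rejecting $\nu$ is a Type~I error, and wrongly accepting it is a Type~II error. When the Type~I error is held below a constant in $(0,1)$, the best decay rate of the Type~II error is the relative entropy
\begin{equation}
D(\nu\|\tau)\equiv\Tr\{\nu(\log\nu-\log\tau)\}.
\end{equation}
This is the quantum Stein's lemma \cite{HP,ON}. At any larger rate $r$, the probability of correctly accepting $\nu$ vanishes exponentially. Mosonyi and Ogawa \cite{MO} showed that its optimal exponent is $\sup_{\alpha>1}\frac{\alpha-1}{\alpha}[r-\Dt_\alpha(\nu\|\tau)]$, where
\begin{equation}
\Dt_\alpha(\nu\|\tau)\equiv\frac{\alpha}{\alpha-1}\log\left\|\tau^{\frac{1-\alpha}{2\alpha}}\,\nu\,\tau^{\frac{1-\alpha}{2\alpha}}\right\|_\alpha
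\end{equation}
is the sandwiched R\'enyi relative entropy \cite{MDSFT,WWY} and $\|\cdot\|_\alpha$ is the Schatten norm. Both divergences are $+\infty$ unless $\supp\nu\subseteq\supp\tau$. All systems in this paper are finite-dimensional, and logarithms are binary.

When the hypotheses are channels, each input may depend on the earlier outputs. For classical channels this freedom changes neither exponent \cite{H09}. Cooney, Mosonyi, and Wilde \cite{CMW} reached the same conclusion for an arbitrary quantum channel $\N$ tested against a replacer channel $\R(X)=\Tr\{X\}\sigma$. Their converse follows $\Dt_\alpha$ through the rounds of a strategy, using data processing \cite{Beigi,FL} and a characterization of completely bounded norms \cite{DJKR}. Their achievability comes from the theorems for states. The two bounds are then matched by minimax theorems, with a concavity property that rests on \cite{CL}.

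Later work offers substitutes for the completely bounded norms. The shortest route that we can assemble from the literature uses the chain rule of Dupuis, Fawzi, and Renner \cite[Lemma~3.1]{DFR} in their place. It still needs data processing, the theorems for states, and a minimax argument. Results for general pairs of channels are discussed in Section~\ref{sec:related}.

Here we remove all of these prerequisites. The proof has three steps.
\begin{enumerate}
\item We place the square root of the Choi operator of $\N$ in an analytic family on a strip. Up to a common constant, the corresponding maps are trace non-increasing on one edge and dominated by $\R$ on the other. The three-lines theorem then bounds an entire adaptive strategy at once (Proposition~\ref{prop:converse}).
\item Two typical projections of a tilted state give explicit tests (Lemma~\ref{lem:tests}).
\item Because an interval is connected, the tilt can be chosen so that these tests meet the bound at the prescribed rate, to any accuracy (Lemma~\ref{lem:match}).
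\end{enumerate}
The first step borrows the weights of the Schur test \cite{Gagliardo,HS}, whose noncommutative form is developed by Coine, Laforge, and Ricard \cite{CLR}. The second adapts the proof of Stein's lemma by Bjelakovi\'c and Siegmund-Schultze \cite{BSS}.

Section~\ref{sec:summary} states the theorems. Sections~\ref{sec:renyi} and~\ref{sec:main} prove the two on channel discrimination, and Section~\ref{sec:feedback} treats communication with feedback.

\section{Summary of results}\label{sec:summary}

The three theorems below are Theorems~1--3 of \cite{CMW}. Our contribution is their proof.

\subsection{Stein's lemma for adaptive strategies}

Let $\N$ be a channel from $A$ to $B$, and let $\R(X)=\Tr\{X\}\sigma$ for a state $\sigma$ on $B$. An adaptive strategy with $n$ uses prepares a state on $R_1A_1$ and sends each $A_i$ through the unknown channel to obtain $B_i$. Between uses it applies arbitrary channels $R_iB_i\to R_{i+1}A_{i+1}$. It ends with a test $0\le Q\le I$ on $R_nB_n$, which accepts the null hypothesis $\N$. We write $p_n(\M)$ for the acceptance probability when the unknown channel is $\M$. The Type~I and Type~II errors are thus $1-p_n(\N)$ and $p_n(\R)$. Optimizing over adaptive strategies, set
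\begin{equation}
\beta_{n,\ep}\equiv\inf\{p_n(\R):p_n(\N)\ge1-\ep\},\qquad
\alpha_{n,r}\equiv\inf\{1-p_n(\N):p_n(\R)\le2^{-nr}\}.
\end{equation}
A product strategy uses $n$ copies of one input state $\psi=\psi_{RA}$ and measures the outputs jointly. We omit identity maps and identity tensor factors when no confusion can arise. The channel divergences are
\begin{equation}
D(\N\|\R)\equiv\sup_\psi D(\N(\psi)\|\R(\psi)),\qquad
\Dt_\alpha(\N\|\R)\equiv\sup_\psi\Dt_\alpha(\N(\psi)\|\R(\psi)),
\end{equation}
where $\psi$ ranges over all states, with any reference system $R$.

\begin{theorem}\label{thm:stein}
For every channel $\N$, replacer channel $\R$, and $\ep\in(0,1)$,
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\beta_{n,\ep}=D(\N\|\R).
\end{equation}
The supremum defining $D(\N\|\R)$ may be restricted to pure states with $R\cong A$.
\end{theorem}

\subsection{The strong converse exponent}

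Consider the sequences of adaptive strategies with $\liminf_n-\frac1n\log p_n(\R)>r$. Let $\underline{\mathrm{sc}}(r)$ be the infimum of $\liminf_n-\frac1n\log p_n(\N)$ over these sequences, and let $\overline{\mathrm{sc}}(r)$ be the infimum of the corresponding $\limsup$.

\begin{theorem}\label{thm:exponent}
For every channel $\N$, replacer channel $\R$, and $r>D(\N\|\R)$,
\begin{align}
\underline{\mathrm{sc}}(r)=\overline{\mathrm{sc}}(r)
&=\lim_{n\to\infty}-\frac1n\log(1-\alpha_{n,r})\label{eq:operational}\\
&=\sup_{\alpha>1}\inf_\psi\frac{\alpha-1}{\alpha}\left[r-\Dt_\alpha(\N(\psi)\|\R(\psi))\right]\label{eq:supinf}\\
&=\inf_\psi\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[r-\Dt_\alpha(\N(\psi)\|\R(\psi))\right]\label{eq:infsup}\\
&=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left[r-\Dt_\alpha(\N\|\R)\right].\label{eq:formula}
\end{align}
The infima may be taken over all states $\psi_{RA}$, or only over pure states with $R\cong A$.
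\end{theorem}

\subsection{Quantum-feedback-assisted communication}

In a feedback-assisted code of rate $r$, Alice sends one of $M\ge2^{nr}$ equally likely messages to Bob with $n$ uses of $\N$. They start from a shared state that is independent of the message. Before each use, Alice prepares the input by a message-dependent operation on her systems. After each use, Bob processes his systems and may return a quantum system to her. He finally measures to guess the message, and is correct with average probability $p_{\mathrm{succ}}$. Define
\begin{equation}
\widetilde I_\alpha(\N)\equiv\sup_\psi\inf_\sigma\Dt_\alpha(\N(\psi)\|\psi_R\otimes\sigma),
\end{equation}
where $\sigma$ ranges over states on $B$, and define $I(\N)$ in the same way from $D$.

\begin{theorem}\label{thm:feedback}
Every feedback-assisted code of rate $r$ with $n\ge1$ uses of $\N$ satisfies
\begin{equation}
p_{\mathrm{succ}}\le2^{-n\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\left(r-\widetilde I_\alpha(\N)\right)}.
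\end{equation}
For fixed $r>I(\N)$, the success probability tends to zero exponentially in $n$.
\end{theorem}

\section{R\'enyi relative entropies and tilted states}\label{sec:renyi}

We use the parameter $s=(\alpha-1)/\alpha$, so that $\alpha=1/(1-s)$. Powers and logarithms of positive operators are taken on their supports.

We need H\"older's inequality with its equality case. For $Y\ge0$, $Y\ne0$, and $0<t<1$,
\begin{equation}\label{eq:holder}
\max_{\omega\text{ a state}}\Tr\{\omega^tY\}=\|Y\|_{1/(1-t)},\quad
\text{attained exactly when}\quad Y=\|Y\|_{1/(1-t)}\,\omega^{1-t}.
\end{equation}
To see this, normalize $Y$ to be $\xi^{1-t}$ for a state $\xi$. In eigenbases $u_i$ of $\omega$ and $v_j$ of $\xi$, the trace is $\sum_{i,j}|\langle u_i|v_j\rangle|^2\omega_i^t\xi_j^{1-t}$. This is at most one by the weighted arithmetic-geometric mean inequality. Equality means that $\omega_i=\xi_j$ whenever $\langle u_i|v_j\rangle\neq0$, that is, $\omega=\xi$.

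Let $\nu,\tau$ be states with $\supp\nu\subseteq\supp\tau$, and let $0\le s<1$. Define a number $g$, the \emph{tilted state} $\mu$, and a number $d\ge0$ by
\begin{equation}\label{eq:tilt}
\tau^{-s/2}\,\nu\,\tau^{-s/2}=2^g\mu^{1-s},\qquad\Tr\mu=1,\qquad d\equiv D(\mu\|\tau).
\end{equation}
For $s>0$ we have $g=s\Dt_\alpha(\nu\|\tau)$. For $s=0$ we have $g=0$ and $d=D(\nu\|\tau)$.

\begin{lemma}\label{lem:tests}
For every $\delta>0$ there are tests $0\le Q_n\le I$ such that
\begin{equation}\label{eq:tests}
\Tr\{Q_n\tau^{\otimes n}\}\le2^{-n(d-2\delta)},\qquad
\Tr\{Q_n\nu^{\otimes n}\}\ge(1-o(1))\,2^{n(g-sd-2s\delta)}.
\end{equation}
In particular, $g\le sd$.
\end{lemma}

\begin{proof}
Write $\nu_n,\tau_n,\mu_n$ for the tensor powers. Put $h=-\Tr\{\mu\log\mu\}$ and $k=-\Tr\{\mu\log\tau\}$, so that $d=k-h$. Let $P$ be the spectral projection of $\mu_n$ for $[2^{-n(h+\delta)},2^{-n(h-\delta)}]$, and let $\Pi$ be that of $\tau_n$ for $[2^{-n(k+\delta)},2^{-n(k-\delta)}]$. The weak law of large numbers gives $\Tr\{P\mu_n\}\to1$ and $\Tr\{\Pi\mu_n\}\to1$. Set
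\begin{equation}
W=2^{-ns(k+\delta)/2}\,\tau_n^{-s/2}\,\Pi,\qquad Q_n=WPW.
\end{equation}
Since $0\le W\le\Pi$, this is a test. The first bound follows from $W\tau_nW\le2^{-n(k-\delta)}I$ and $\Tr P\le2^{n(h+\delta)}$.

For the second bound, \eqref{eq:tilt} and $\mu_n^{1-s}\ge2^{ns(h-\delta)}P\mu_nP$ give
\begin{equation}
\Tr\{Q_n\nu_n\}=2^{n(g-s(k+\delta))}\Tr\{\Pi P\Pi\,\mu_n^{1-s}\}
\ge2^{n(g-sd-2s\delta)}\,\|P\Pi P\mu_n^{1/2}\|_2^2.
\end{equation}
The last norm tends to one, because
\begin{equation}
\|(I-P\Pi P)\mu_n^{1/2}\|_2\le2\|(I-P)\mu_n^{1/2}\|_2+\|(I-\Pi)\mu_n^{1/2}\|_2\longrightarrow0.
\end{equation}
Finally, $\Tr\{Q_n\nu_n\}\le1$ and $\delta$ is arbitrary, so $g\le sd$.
\end{proof}

We now pass to channels. Suppose first that $\supp\N(I)\not\subseteq\supp\sigma$. A maximally entangled input then shows that $D(\N\|\R)=+\infty$, so Theorem~\ref{thm:exponent} asserts nothing. Repeat this input, and accept if some output is found outside $\supp\sigma$. The Type~II error is zero and the Type~I error tends to zero, which proves Theorem~\ref{thm:stein} in this case. In the remaining case we may replace $B$ by $\supp\sigma$. \emph{From now on $\sigma$ is positive definite.}

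For an input $\psi$, let $g_s(\psi)$ and $d_s(\psi)$ be the numbers in \eqref{eq:tilt} for $\nu=\N(\psi)$ and $\tau=\R(\psi)=\psi_R\otimes\sigma$. Let $A'\cong A$ and $|\Gamma\rangle=\sum_i|i\rangle_{A'}|i\rangle_A$. The Choi operator of a map $\M$ is $J_\M=\M(|\Gamma\rangle\langle\Gamma|)$. We write $J=J_\N$ and note that $J_\R=I\otimes\sigma$. Each state $\rho$ on $A'$ defines a pure input $\psi^\rho=\rho^{1/2}|\Gamma\rangle\langle\Gamma|\rho^{1/2}$. For this input, $\tau=\rho\otimes\sigma$, and the operator $\tau^{-s/2}\nu\tau^{-s/2}$ is
\begin{equation}\label{eq:X}
X=(\rho^{1-s}\otimes\sigma^{-s})^{1/2}\,J\,(\rho^{1-s}\otimes\sigma^{-s})^{1/2}.
\end{equation}

\begin{lemma}\label{lem:cont}
The functions $g_s(\psi^\rho)$ and $d_s(\psi^\rho)$ are jointly continuous in $s\in[0,1)$ and the state $\rho$.
\end{lemma}

\begin{proof}
The operator $X$ is continuous and never zero, so $g$ and $\mu$ are continuous. In
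$d=\Tr\{\mu\log\mu\}-\Tr\{\mu\log\sigma\}-\Tr\{\mu\log\rho\}$,
only the last term needs attention. We have $\mu\le\mu^{1-s}=2^{-g}X\le C\rho^{1-s}\otimes I$, with $C$ locally bounded. Hence replacing $\log\rho$ by the continuous function $\log\max\{\rho,\eta\}$ changes that term by $O(\sup_{0<x\le\eta}x^{1-s}|\log x|)$. This tends to zero locally uniformly as $\eta\searrow0$.
\end{proof}

By compactness, $\max_\rho d_s(\psi^\rho)$ is continuous on $[0,1)$, and so is
\begin{equation}
G_s\equiv\max_\rho g_s(\psi^\rho).
\end{equation}

\section{The strong converse for adaptive channel discrimination}\label{sec:main}

\subsection{A bound for all adaptive strategies}

We describe a strategy by its tester \cite{GW07,CDP}. The circuit defining $p_n(\M)$ makes sense for every completely positive map $\M$. Substitute $\M(Y_A)=\langle\Gamma|(Y_A\otimes J_\M)|\Gamma\rangle$ at each use. This expresses $p_n(\M)$ as a fixed composition of completely positive maps applied to $J_\M^{\otimes n}$, and hence as a positive linear functional of $J_\M^{\otimes n}$. Thus $p_n(\M)=\Tr\{TJ_\M^{\otimes n}\}$ for an operator $T\ge0$ that depends only on the strategy. For $K\ge0$ on $A'B$ and $c>0$, it follows that
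\begin{align}
\Tr_BK\le cI\quad&\Longrightarrow\quad\Tr\{TK^{\otimes n}\}\le c^n,\label{eq:T1}\\
K\le c\,I\otimes\sigma\quad&\Longrightarrow\quad\Tr\{TK^{\otimes n}\}\le c^np_n(\R).\label{eq:T2}
\end{align}
Indeed, in the first case $K/c$ is the Choi operator of a trace non-increasing map, and in the second case $K^{\otimes n}\le c^nJ_\R^{\otimes n}$. We use nothing else about the strategy.

For $0<s<1$, $\eta\ge0$, and states $\rho$ on $A'$ and $\omega$ on $A'B$, define
\begin{equation}
F_\eta(\rho,\omega)\equiv\Tr\{\omega^sJ^{1/2}(\rho^{1-s}\otimes\sigma^{-s})J^{1/2}\}+\eta\Tr\{\rho^{1-s}\}\Tr\{\omega^s\}.
\end{equation}
The operator paired with $\omega^s$ in the first term has the same spectrum as \eqref{eq:X}, so \eqref{eq:holder} gives
\begin{equation}\label{eq:F0}
\max_\omega F_0(\rho,\omega)=2^{g_s(\psi^\rho)}.
\end{equation}
The second term serves only to make the maximizers invertible.

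\begin{proposition}\label{prop:converse}
Let $0<s<1$ and $\eta>0$. Suppose that each of $\rho,\omega$ maximizes $F_\eta$ when the other is held fixed, and put $c=F_\eta(\rho,\omega)$. Then every adaptive strategy satisfies $p_n(\N)\le c^np_n(\R)^s$. Consequently,
\begin{equation}\label{eq:converse}
p_n(\N)\le2^{nG_s}\,p_n(\R)^s.
\end{equation}
\end{proposition}

\begin{proof}
The equality case of \eqref{eq:holder}, applied to $\rho$ and then to $\omega$, gives
\begin{align}
\Tr_B\{\sigma^{-s/2}J^{1/2}\omega^sJ^{1/2}\sigma^{-s/2}\}+\eta\Tr\{\omega^s\}I&=c\,\rho^s,\label{eq:opt1}\\
J^{1/2}(\rho^{1-s}\otimes\sigma^{-s})J^{1/2}+\eta\Tr\{\rho^{1-s}\}I&=c\,\omega^{1-s}.\label{eq:opt2}
\end{align}
In particular, $\rho$ and $\omega$ are positive definite. For $z\in\mathbb C$, let
\begin{equation}
L_z=\omega^{z/2}J^{1/2}(\rho\otimes\sigma)^{-z/2},\qquad K_z=L_z^*L_z,\qquad f(z)=L_z^{\otimes n}\,T^{1/2}.
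\end{equation}
The function $f$ is entire and bounded on vertical strips. Moreover, $\|f(z)\|_2^2=\Tr\{TK_z^{\otimes n}\}$ and $K_0=J$.

Drop the $\eta$ term in \eqref{eq:opt1} and conjugate by $\rho^{-s/2}$. The result is
\begin{equation}\label{eq:edge1}
\Tr_BK_s\le cI.
\end{equation}
Drop the $\eta$ term in \eqref{eq:opt2} and conjugate by $\omega^{(s-1)/2}$. The result is $VV^*\le cI$ for $V=L_{s-1}(I\otimes\sigma^{-1/2})$. Hence $V^*V\le cI$, that is,
\begin{equation}\label{eq:edge2}
K_{s-1}\le c\,I\otimes\sigma.
\end{equation}
Adding $iy$ to $z$, with $y$ real, conjugates $K_z$ by the unitary $\rho^{iy/2}\otimes\sigma^{iy/2}$. This preserves both \eqref{eq:edge1} and \eqref{eq:edge2}. By \eqref{eq:T1} and \eqref{eq:T2},
\begin{equation}
\|f(z)\|_2^2\le c^n\quad(\operatorname{Re}z=s),\qquad
\|f(z)\|_2^2\le c^np_n(\R)\quad(\operatorname{Re}z=s-1).
\end{equation}

Hadamard's three-lines theorem says that an entire function which is bounded on this strip, with modulus at most $a$ on the right edge and at most $b$ on the left edge, has modulus at most $a^{1-s}b^s$ at $0$. Applying it to $\Tr\{f(0)^*f(z)\}$, we obtain
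\begin{equation}
p_n(\N)=\|f(0)\|_2^2\le(c^n)^{1-s}\big(c^np_n(\R)\big)^s=c^np_n(\R)^s.
\end{equation}
For \eqref{eq:converse}, choose a global maximizer of $F_\eta$ and let $\eta\searrow0$. Then $c\to\max F_0=2^{G_s}$ by \eqref{eq:F0}.
\end{proof}

Now take any input $\psi$, and use the tests of Lemma~\ref{lem:tests} in a product strategy. Inserting \eqref{eq:tests} into \eqref{eq:converse} and letting $n\to\infty$ gives $g_s(\psi)\le G_s+4s\delta$. Thus mixed inputs and larger reference systems gain nothing:
\begin{equation}\label{eq:G}
G_s=\sup_\psi g_s(\psi)=s\Dt_\alpha(\N\|\R),\qquad0<s<1.
\end{equation}

\subsection{Stein's lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
Lemma~\ref{lem:tests} with $s=0$, applied to each input, gives
\begin{equation}
\liminf_{n\to\infty}-\frac1n\log\beta_{n,\ep}\ge D(\N\|\R).
\end{equation}
Conversely, \eqref{eq:converse} gives $1-\ep\le2^{nG_s}\beta_{n,\ep}^s$ for $0<s<1$. Since $g_s\le sd_s$,
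\begin{equation}
\limsup_{n\to\infty}-\frac1n\log\beta_{n,\ep}\le\frac{G_s}{s}\le\max_\rho d_s(\psi^\rho).
\end{equation}
As $s\searrow0$, the right-hand side tends to $\max_\rho D(\N(\psi^\rho)\|\R(\psi^\rho))\le D(\N\|\R)$, by Lemma~\ref{lem:cont}. Both assertions follow.
\end{proof}

\subsection{The strong converse exponent}

For an input with $g_s(\psi)=G_s$, the tests of Lemma~\ref{lem:tests} meet \eqref{eq:converse} at the Type~II rate $d_s(\psi)$. It remains to tune this rate to $r$.

\begin{lemma}\label{lem:match}
Let $r>D(\N\|\R)$ and $\delta>0$. There are $s\in(0,1)$ and an input $\psi$ such that
\begin{equation}
g_s(\psi)=G_s,\qquad0\le(1-s)\big(r-d_s(\psi)\big)\le\delta.
\end{equation}
\end{lemma}

\begin{proof}
Let $S_-$ be the set of $s\in[0,1)$ for which some maximizer $\rho$ of $g_s(\psi^\rho)$ has $d_s(\psi^\rho)\le r$. Define $S_+$ in the same way with $d_s(\psi^\rho)\ge r$. The two sets cover $[0,1)$, and they are closed in $[0,1)$ by Lemma~\ref{lem:cont} and compactness. Also $0\in S_-\setminus S_+$, because $r>D(\N\|\R)$.

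If $S_+$ is empty, take $s\in(0,1)$ with $(1-s)r\le\delta$, and take any maximizer.

Otherwise, since $[0,1)$ is connected, there is an $s\in S_-\cap S_+$, and $s>0$. Let $\psi_-,\psi_+$ be the corresponding inputs. Choose probabilities $q_\pm$ with $\sum_\pm q_\pm d_s(\psi_\pm)=r$, and set $\psi=\bigoplus_\pm q_\pm\psi_\pm$, with the sign recorded in the reference system. For this input, $\tau=\bigoplus_\pm q_\pm\tau_\pm$ and
\begin{equation}
\tau^{-s/2}\,\nu\,\tau^{-s/2}=2^{G_s}\Big(\bigoplus_\pm q_\pm\mu_\pm\Big)^{1-s}.
\end{equation}
Hence $g_s(\psi)=G_s$ and $d_s(\psi)=\sum_\pm q_\pm D(\mu_\pm\|\tau_\pm)=r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Put $H=\sup_{0<s<1}(sr-G_s)$. By \eqref{eq:G}, this equals \eqref{eq:formula}, and it equals \eqref{eq:supinf} for either class of inputs.

We start with optimality. By \eqref{eq:converse}, $1-\alpha_{n,r}\le2^{-nH}$ for every $n$. Every sequence of strategies admitted in the definitions of $\underline{\mathrm{sc}}(r)$ and $\overline{\mathrm{sc}}(r)$ eventually has $p_n(\R)\le2^{-nr}$, and therefore
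\begin{equation}\label{eq:sandwich}
H\le-\frac1n\log(1-\alpha_{n,r})\le-\frac1n\log p_n(\N).
\end{equation}

For achievability, fix $\delta>0$, take $s$ and $\psi$ from Lemma~\ref{lem:match}, and write $d=d_s(\psi)\le r$. Multiply the tests of Lemma~\ref{lem:tests} by $2^{-n(r-d+3\delta)}\le1$. Since
\begin{equation}
(sd-G_s)+(r-d)=(sr-G_s)+(1-s)(r-d)\le H+\delta,
\end{equation}
the resulting product strategies satisfy
\begin{equation}\label{eq:achieve}
p_n(\R)\le2^{-n(r+\delta)},\qquad p_n(\N)\ge(1-o(1))\,2^{-n(H+6\delta)}.
\end{equation}
As $\delta$ is arbitrary, \eqref{eq:sandwich} and \eqref{eq:achieve} show that the limit in \eqref{eq:operational} exists and that all three quantities there equal $H$.

Finally, we identify \eqref{eq:infsup}. Choose $\rho$ so that $\psi^\rho$ purifies $\psi_A$. Then $\psi$ arises from $\psi^\rho$ by a channel on the reference system, and this channel can be absorbed into the tests. So \eqref{eq:achieve} is also achieved by tests between the tensor powers of $\N(\psi^\rho)$ and $\R(\psi^\rho)$. Regard these two states, on the support of the second, as channels with one-dimensional input. For them, \eqref{eq:converse} and \eqref{eq:achieve} give $tr-g_t(\psi^\rho)\le H+6\delta$ for every $t\in(0,1)$. Since $\delta$ is arbitrary,
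\begin{equation}
H=\sup_t\inf_\psi\,[tr-g_t(\psi)]\le\inf_\psi\sup_t\,[tr-g_t(\psi)]\le\inf_\rho\sup_t\,[tr-g_t(\psi^\rho)]\le H.
\end{equation}
This proves \eqref{eq:infsup} for both classes of inputs.
\end{proof}

\subsection{Related results}\label{sec:related}

For general pairs of channels, Fawzi and Fawzi \cite{FF} expressed the adaptive strong converse exponent through regularized R\'enyi divergences. Their continuity at order one, and with it the general Stein's lemma, was proved in \cite{GJL,SS,WY,ZW}. To deduce Theorems~\ref{thm:stein} and~\ref{thm:exponent} from these results, one must still remove the regularization and exchange the optimizations in \eqref{eq:infsup}. The regularization is removed by the multiplicativity theorem of \cite{DJKR}, for which \cite{KLS} gives a proof by permutation symmetry.

Among the ideas used above, the closest precedent for Proposition~\ref{prop:converse} is the noncommutative Schur test of \cite{CLR}, which is combined there with complex interpolation to control norms of positive maps on $L_p$ spaces. Equations \eqref{eq:opt1}--\eqref{eq:opt2} are a finite-dimensional case of the existence of Schur weights; see \cite{Gagliardo,HS} for the commutative theory and \cite{SC} for such fixed-point equations for completely positive maps. What we add is the use of these weights to deform the channel inside a tester. Interpolation was applied to sandwiched divergences by Beigi \cite{Beigi}, and the Choi-operator expression behind \eqref{eq:F0} appears in \cite{GuW}. The two conditions in \eqref{eq:T1}--\eqref{eq:T2} also occur in \cite{WY,ZW}, where they control the terms of a finite decomposition of a dilation.

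Tilting is the classical method for lower bounds on large deviations, and states like $\mu$ occur in \cite{HT,DFR}. Lemma~\ref{lem:tests} combines the tilt with the typical projections of \cite{BSS}. Deducing monotonicity statements from hypothesis testing, as in \eqref{eq:G}, follows \cite{BSS,MO}. Recording a random choice of input in the reference system is a standard device; see, for example, \cite{LKDW}.

\section{The strong converse for quantum-feedback-assisted communication}\label{sec:feedback}

The capacity $I(\N)$ in this setting is due to Bowen \cite{Bowen}, and the strong converse property to \cite{BDHSW}. As in \cite{CMW}, we compare a code for $\N$ with the same code run over a replacer channel. We choose $\sigma$ together with the weights $\rho$ and $\omega$, so that again no minimax theorem is needed.

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
Fix $s\in(0,1)$. Put $q=1/(1+s)$ and $\phi(Z)=(\Tr Z^q)^{1/q}$ for $Z\ge0$ on $B$. For every positive definite state $\sigma$,
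\begin{equation}\label{eq:reverse}
\phi(Z)\le\Tr\{\sigma^{-s}Z\}.
\end{equation}
This is the scalar H\"older inequality applied to $\Tr Z^q=\sum_{i,j}|\langle u_i|v_j\rangle|^2(z_i\sigma_j^{-s})^q\sigma_j^{1-q}$, written in eigenbases of $Z$ and $\sigma$. If $Z$ is positive definite and $\sigma=Z^q/\Tr Z^q$, then equality holds, and the gradient of $\phi$ at $Z$ is $\sigma^{-s}$.

Consider the bilinear map
\begin{equation}
Z_\eta(x,y)=\Tr_{A'}\{(x\otimes I)J^{1/2}yJ^{1/2}\}+\eta\Tr\{x\}\Tr\{y\}I_B.
\end{equation}
Let $c_\eta$ be the maximum of $\phi(Z_\eta(x,y))$ over the compact convex set given by $x,y\ge0$, $\|x\|_{1/(1-s)}\le1$, and $\|y\|_{1/s}\le1$. Take $\eta>0$. By homogeneity, a maximizer has the form $(\rho^{1-s},\omega^s)$ for states $\rho,\omega$. The value $Z$ of $Z_\eta$ there is positive definite, and we choose $\sigma=Z^q/\Tr Z^q$. Differentiating along line segments in $x$, and then in $y$, shows that each of $\rho,\omega$ maximizes
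\begin{equation}
\Tr\{\sigma^{-s}Z_\eta(\rho^{1-s},\omega^s)\}=F_{\eta'}(\rho,\omega),\qquad\eta'=\eta\Tr\sigma^{-s},
\end{equation}
when the other and $\sigma$ are held fixed. Thus Proposition~\ref{prop:converse} applies to this $\sigma$, with $c=c_\eta$.

Sending a fixed message $m$, and accepting when Bob guesses $m$, is an adaptive strategy. Call its acceptance probability $p_n^m$. Over $\R$, Bob's state is independent of $m$ at every stage, so $\sum_mp_n^m(\R)=1$. By concavity of $t\mapsto t^s$,
\begin{equation}
p_{\mathrm{succ}}=\frac1M\sum_mp_n^m(\N)\le\frac{c_\eta^n}{M}\sum_mp_n^m(\R)^s\le c_\eta^nM^{-s}.
\end{equation}
As $\eta\searrow0$ we have $c_\eta\to c_0$. Bounding $c_0$ by \eqref{eq:reverse} and \eqref{eq:F0}, we obtain
\begin{equation}\label{eq:feedback}
p_{\mathrm{succ}}\le2^{-ns(r-C_s)},\qquad
C_s\equiv\sup_\rho\inf_{\sigma>0}\Dt_\alpha(\N(\psi^\rho)\|\rho\otimes\sigma).
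\end{equation}
For both $\Dt_\alpha$ and $D$, the infimum over positive definite states equals the infimum over all states: when the divergence at $\sigma$ is finite, it is the limit of its values at $(1-t)\sigma+tI/\dim B$ as $t\searrow0$. Hence $C_s\le\widetilde I_\alpha(\N)$, which proves the first assertion.

Now let $I(\N)<r'<r$. For each $\rho$ there is a positive definite $\sigma$ for which $d_0(\psi^\rho)<r'$. By Lemmas~\ref{lem:tests} and~\ref{lem:cont}, the same $\sigma$ gives $g_s(\psi^{\rho'})/s\le d_s(\psi^{\rho'})<r'$ for all $(s,\rho')$ near $(0,\rho)$ with $s>0$. Finitely many of these neighborhoods cover the states on $A'$, so $C_s\le r'$ for some $s>0$. Then \eqref{eq:feedback} gives exponential decay.
\end{proof}

\section{Conclusion}

For a finite-dimensional channel tested against a replacer channel, the Stein exponent and the strong converse exponent follow from H\"older's inequality, the three-lines theorem, and the law of large numbers, together with compactness and connectedness. Taking a one-dimensional input recovers the quantum Stein's lemma and the Mosonyi--Ogawa exponent, neither of which was assumed.

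The converse never refers to the order of the channel uses. The bound \eqref{eq:converse} therefore holds for every positive tester satisfying \eqref{eq:T1}, including the testers without a definite causal order studied in \cite{ZW}. The argument does use the replacer structure, through the product form of $\rho\otimes\sigma$. We leave open whether a similar analytic family can shorten the proofs for general pairs of channels.

\end{document}
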